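\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{coro}[lem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[lem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Rad}{\mathfrak{R}}
\DeclareMathOperator{\tr}{Trace}
\newcommand{\Endproof}{\hfill$\blacksquare$\par\medskip}

\title{Contraction-Based Proof of the Derandomized PAC-Bayes Bound\\ for Smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the derandomized PAC-Bayes bound of Lemire Paquin, Chaib-Draa and Gigu\`ere for smooth, possibly unbounded, loss functions. Their argument bounds the Rademacher complexity of the Jensen gap class with Talagrand's comparison inequality or, for an explicit constant, with the Sudakov--Fernique inequality. We show that neither is needed. The Jensen gap of each example is Lipschitz in the parameters for a seminorm of its own. A three-line contraction step, due to Meir and Zhang and to Maurer, therefore replaces it by a random linear function of the parameters, and the Cauchy--Schwarz inequality finishes the estimate. Beyond calculus and the inequalities of Jensen and Markov, the only input to the whole proof is Hoeffding's lemma. We obtain the full theorem, with the same explicit constant in the flatness term and a smaller confidence term. The argument also covers linear predictors, which previously had a separate proof.
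\end{abstract}

\section{Introduction}

PAC-Bayes bounds \citep{mcallester1999} control the average risk of a predictor whose parameters are drawn from a posterior. A guarantee for the single predictor at the posterior mean takes a further step, which has often been carried out with margins \citep{langford2002,biggs2022}. \citet{lcg2026} use smoothness instead. They express the cost of this step through the Jensen gap, that is, the loss at the posterior mean minus the posterior average of the loss. Their main result (Theorem~3.7 of their paper) bounds this cost by traces of matrices built from the parameter Jacobians and Hessians of the predictor.

The hard part of their proof is the Rademacher complexity of the Jensen gap class, for which they appeal to comparison theorems for stochastic processes. We observe that an elementary contraction argument suffices, provided that it is applied to the parameter vector instead of the output of the network.

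This note makes two contributions.
\begin{enumerate}
\item We prove their theorem at full strength (Theorem~\ref{thm:main}) without chaining, majorizing measures or Gaussian interpolation. Lemma~\ref{lem:replace}, which we prove in full, takes the place of these tools. The confidence term drops from $8\sigma^2B\sqrt{2\ln(8/\delta)/n}$ to $3\sigma^2B\sqrt{2\ln(2/\delta)/n}$, and we do not need to differentiate under an expectation.
\item We obtain their bound for linear predictors from the same argument, with smaller constants (Corollary~\ref{cor:linear}).
\end{enumerate}

\paragraph{Structure of the document.}
Section~\ref{sec:related} explains the idea and its sources. Section~\ref{sec:main} states the theorem and reduces it to an estimate on the Jensen gap, which is proved in Section~\ref{sec:gap}. These two sections contain the entire proof. Section~\ref{sec:linear} treats linear predictors.

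\section{Motivation and relation to existing proofs}
\label{sec:related}

The case of one scalar parameter $w\in[-R,R]$ shows what to expect. Let $F_i(w)$ be the Jensen gap of the $i$-th example, suppose that $F_i$ is $\kappa_i$-Lipschitz, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. The scalar contraction lemma \citep{ledoux1991,meir2003} gives
\[
\E\sup_{|w|\le R}\sum_i\varepsilon_iF_i(w)
\le\E\sup_{|w|\le R}\sum_i\varepsilon_i\kappa_iw
\le R\Big(\sum_i\kappa_i^2\Big)^{1/2}.
\]
The middle expression is linear in $w$, however nonlinear the predictor may be. With $m$ parameters, we will do the same thing with a random vector in place of $\varepsilon_i\kappa_i$. The trace of its covariance will then take the place of $\kappa_i^2$.

\citet{lcg2026} use contraction for linear predictors, at the level of the outputs, and state that nonlinear networks call for stronger tools. For such networks they add up the squared increments of the $F_i$ to form one pseudo-metric (their Lemma~7.3). They then apply Talagrand's comparison inequality, which rests on generic chaining and the majorizing measure theorem \citep{talagrand2005}. Their Remark~7.8 gives a second route, which is the simplest earlier proof that we know. It passes from Rademacher to Gaussian averages and applies the Sudakov--Fernique inequality, whose usual proof combines a smoothed maximum, Gaussian interpolation and integration by parts \citep[Chapter~7]{vershynin2018}. Both routes discard the fact that the increment bound holds for each example separately. Keeping this fact lets us handle the examples one at a time.

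The ingredients that we combine are known. The decomposition of the risk and the estimate in Lemma~\ref{lem:increment} are due to \citet{lcg2026}; the latter occurs inside the proof of their Lemma~7.3, and we shorten its derivation. The replacement step in Lemma~\ref{lem:replace} is the argument by which \citet[Theorem~3]{maurer2016} extended the proof of \citet{meir2003} to vectors. Maurer also noted that it can often stand in for Slepian's inequality, and \citet[Lemma~2]{foster2018} recorded a version with a different seminorm for each example. The PAC-Bayes step follows \citet{alquier2016} and \citet{haddouche2020}, and the symmetrization step is classical \citep{bartlett2002}. What we add is the observation that contraction in parameter space yields exactly the Jacobian--Hessian term of the theorem. None of these results is assumed below.

\section{Generalization bound for unbounded smooth loss functions}
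\label{sec:main}

Let $D$ be a distribution on $X\times Y$, let $S=\{(x_i,y_i)\}_{i=1}^n\sim D^n$, and let $h_w:X\to\R^C$ be a predictor with parameter $w\in\R^m$. For a real-valued loss $L(z,y)$, the true and empirical risks are denoted by $L_D(h_w)$ and $L_S(h_w)$. All maps are taken to be jointly measurable, and vector norms are Euclidean. Fix $R,\sigma>0$, let $\Theta:=\{w\in\R^m:\|w\|\le R\}$, and let $u\sim\mathcal N(0,I_m)$. The \emph{Jensen gap} at $w$ is
\[
F(w;x,y):=L(h_w(x),y)-\E_u L(h_{w+\sigma u}(x),y).
\]
We make the following assumptions, all of which are made in Theorem~3.7 of \citet{lcg2026}.
\begin{enumerate}
\item[(A1)] Each $L(\cdot,y)$ is differentiable and $\ell$-Lipschitz, and its gradient is $\beta$-Lipschitz.
\item[(A2)] Almost surely, the following holds for each $i$. The map $w\mapsto h_w(x_i)$ is twice continuously differentiable on $\R^m$, with Jacobian $J_i(w)$ and coordinate Hessians $H_{i,1}(w),\dots,H_{i,C}(w)$. The number
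\[
A_{i,\sigma}:=\sup_{w\in\Theta}\int_0^1\E_u\|J_i(w+t\sigma u)u\|^2\,dt
\]
is finite. There are positive semi-definite matrices $G_i$ and $B_{i,\sigma}$, which may depend on $S$, such that for all $w\in\Theta$ and $v\in\R^m$,
\[
\|J_i(w)v\|^2\le v^\top G_iv,
\qquad
\int_0^1\E_u\sum_{k=1}^C\big(u^\top H_{i,k}(w+t\sigma u)v\big)^2\,dt\le v^\top B_{i,\sigma}v .
\]
\item[(A3)] $|F(w;x,y)|\le\sigma^2B$ for all $w\in\Theta$ and all $(x,y)$.
\item[(A4)] $L(0,y)$ does not depend on $y$, and $\|h_w(x)\|\le a_w<\infty$ for all $w\in\R^m$ and $x\in X$.
\end{enumerate}
The two empirical measures of flatness are
\[
J_{S,\sigma}:=\frac1n\sum_{i=1}^nA_{i,\sigma}\tr(G_i),
\qquad
H_{S,\sigma}:=\frac1n\sum_{i=1}^n\tr(B_{i,\sigma}).
\]

We need one standard concentration inequality.

\begin{lem}[\citealp{hoeffding1963,mcdiarmid1989}]
\label{lem:bd}
Let $Z$ be a real function of $S$ that changes by at most $b$ when one example is replaced. Then $\E e^{t(Z-\E Z)}\le e^{nt^2b^2/8}$ for all $t>0$. Consequently, for $\eta\in(0,1)$, we have $Z\le\E Z+b\sqrt{n\ln(1/\eta)/2}$ with probability at least $1-\eta$.
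\end{lem}

\noindent\textbf{Proof:}
Hoeffding's lemma states that $\E e^{tV}\le e^{t^2b^2/8}$ for a centered variable $V$ with values in an interval of length $b$. Apply it conditionally to each of the $n$ increments of the martingale obtained by revealing the examples in turn. The second claim follows from Markov's inequality on optimizing $t$.
\Endproof

We can now state the theorem. Its proof refers to Proposition~\ref{prop:gap} of the next section.

\begin{thm}[Derandomized PAC-Bayes bound]
\label{thm:main}
Assume (A1)--(A4). Fix a prior $P$ on $\R^m$, $\delta\in(0,1]$ and $\lambda>0$. With probability at least $1-\delta$ over $S$, every $\overline w\in\Theta$ satisfies, with $Q:=\mathcal N(\overline w,\sigma^2I_m)$,
\[
\begin{aligned}
L_D(h_{\overline w})\le L_S(h_{\overline w})
&+2\sqrt\pi\,\frac{R\sigma}{\sqrt n}\sqrt{\beta^2J_{S,\sigma}+\ell^2H_{S,\sigma}}
+3\sigma^2B\sqrt{\frac{2\ln(2/\delta)}{n}}\\
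&+\frac1\lambda\left[\KL(Q\|P)+\ln\left(\frac2\delta\,\E_{w\sim P}\exp\Big(\frac{\lambda^2\ell^2a_w^2}{2n}\Big)\right)\right].
\end{aligned}
\]
\end{thm}

\noindent\textbf{Proof:}
Write $\Delta(w):=L_D(h_w)-L_S(h_w)$, $\psi(w):=\lambda^2\ell^2a_w^2/(2n)$ and $K:=\E_Pe^{\psi}$. We may assume that $K<\infty$, and we only need to consider those $Q$ with $\KL(Q\|P)<\infty$. For any $f$ that is nonnegative or $Q$-integrable, Jensen's inequality gives
\begin{equation}
\label{eq:change}
\E_Qf-\KL(Q\|P)=\E_Q\ln\frac{e^{f}}{dQ/dP}\le\ln\E_Pe^{f}.
\end{equation}
The loss of $h_w$ lies within $\ell a_w$ of the constant $L(0,y)$, and $\ell a_w$ is $Q$-integrable by (\ref{eq:change}) with $f=\psi$. We can therefore exchange $\E_Q$ and $\E_D$, which gives
\begin{equation}
\label{eq:split}
\Delta(\overline w)=\E_Q\Delta+\Big[\E_{(x,y)\sim D}F(\overline w;x,y)-\frac1n\sum_{i=1}^nF(\overline w;x_i,y_i)\Big].
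\end{equation}
Lemma~\ref{lem:bd} with $b=2\ell a_w/n$ gives $\E_Se^{\lambda\Delta(w)}\le e^{\psi(w)}$. By Markov's inequality, $\E_Pe^{\lambda\Delta}\le2K/\delta$ with probability at least $1-\delta/2$. On this event, (\ref{eq:change}) with $f=\lambda\Delta$ bounds the first term of (\ref{eq:split}) by $[\KL(Q\|P)+\ln(2K/\delta)]/\lambda$, for all $\overline w$ at once. Proposition~\ref{prop:gap} with $\eta=\delta/2$ bounds the second term, and a union bound gives the claim.
\Endproof

\begin{rem}
Theorem~3.7 of \citet{lcg2026} has an absolute constant $c$ in place of $\sqrt\pi$, and their Remark~7.8 gives the value $c=\sqrt\pi$. Their confidence term is $8\sigma^2B\sqrt{2\ln(8/\delta)/n}$, and the other terms are the same. Theorem~\ref{thm:main} thus implies their theorem, including its explicit form.
\end{rem}

\section{Generalization bound for the Jensen gap from contraction in parameter space}
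\label{sec:gap}

Write $F_i(w):=F(w;x_i,y_i)$. We first bound the increments of one such function.

\begin{lem}[Increments of a single Jensen gap]
\label{lem:increment}
Assume (A1)--(A3). For all $w_0,w_1\in\Theta$, with $v:=w_1-w_0$,
\[
|F_i(w_1)-F_i(w_0)|\le\sigma\beta\sqrt{A_{i,\sigma}\,v^\top G_iv}+\sigma\ell\sqrt{v^\top B_{i,\sigma}v}.
\]
\end{lem}

\noindent\textbf{Proof:}
Let $g(w):=\nabla_zL(h_w(x_i),y_i)$. For fixed $u$, the derivative of $w\mapsto L(h_w(x_i),y_i)-L(h_{w+\sigma u}(x_i),y_i)$ in the direction $v$ is
\[
\gamma(w,u)=\big\langle g(w)-g(w+\sigma u),\,J_i(w)v\big\rangle
+\big\langle g(w+\sigma u),\,J_i(w)v-J_i(w+\sigma u)v\big\rangle .
\]
By (A1), $\|g(w)-g(w+\sigma u)\|\le\beta\|h_w(x_i)-h_{w+\sigma u}(x_i)\|$ and $\|g\|\le\ell$. Writing the increments of $h_w(x_i)$ and of $J_i(w)v$ as integrals along the segment from $w$ to $w+\sigma u$, we get
\[
|\gamma(w,u)|\le\sigma\int_0^1\bigg[\beta\,\|J_i(w+t\sigma u)u\|\,\|J_i(w)v\|
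+\ell\Big(\sum_{k=1}^C\big(u^\top H_{i,k}(w+t\sigma u)v\big)^2\Big)^{1/2}\bigg]dt .
\]
By the Cauchy--Schwarz inequality in $(t,u)$ and (A2), $\E_u|\gamma(w,u)|$ is at most the claimed bound for every $w\in\Theta$. Since $F_i(w_1)-F_i(w_0)=\E_u\int_0^1\gamma(w_0+sv,u)\,ds$ and $\Theta$ is convex, Fubini's theorem concludes the proof.
\Endproof

The next lemma is the step that removes the comparison theorems. As before, $\varepsilon_1,\dots,\varepsilon_n$ are independent uniform signs, independent of everything else.

\begin{lem}[Replacement by linear functions, after \citealp{maurer2016}]
\label{lem:replace}
Let $f_1,\dots,f_n:\Theta\to\R$ be bounded. Let $\xi_1,\dots,\xi_n$ be independent, symmetric, square-integrable random vectors in $\R^m$ such that
\[
f_i(w)-f_i(w')\le\E|\langle\xi_i,w-w'\rangle|\qquad\text{for all }i\text{ and all }w,w'\in\Theta .
\]
Then
\[
\E\sup_{w\in\Theta}\sum_{i=1}^n\varepsilon_if_i(w)\le R\Big(\sum_{i=1}^n\E\|\xi_i\|^2\Big)^{1/2}.
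\]
\end{lem}

\noindent\textbf{Proof:}
For any bounded $\varphi:\Theta\to\R$ and any $w,w'\in\Theta$,
\begin{align*}
(\varphi+f_i)(w)+(\varphi-f_i)(w')
&\le\E\big[\varphi(w)+\varphi(w')+|\langle\xi_i,w\rangle-\langle\xi_i,w'\rangle|\big]\\
&\le\E\Big[\sup_\Theta\big(\varphi+\langle\xi_i,\cdot\rangle\big)+\sup_\Theta\big(\varphi-\langle\xi_i,\cdot\rangle\big)\Big]\\
&=2\,\E\sup_\Theta\big(\varphi+\langle\xi_i,\cdot\rangle\big).
\end{align*}
The second line holds whichever sign the absolute value selects, and the third uses the symmetry of $\xi_i$. Taking the supremum over $w,w'$ and dividing by two gives
\[
\E_{\varepsilon_i}\sup_\Theta\big(\varphi+\varepsilon_if_i\big)\le\E_{\xi_i}\sup_\Theta\big(\varphi+\langle\xi_i,\cdot\rangle\big).
\]
Apply this for $i=1,\dots,n$ in turn, conditionally on the variables with index other than $i$, and with $\varphi=\sum_{j<i}\langle\xi_j,\cdot\rangle+\sum_{j>i}\varepsilon_jf_j$. Since the $\xi_i$ are independent and centered, we obtain
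\[
\E\sup_{w\in\Theta}\sum_i\varepsilon_if_i(w)
\le\E\sup_{w\in\Theta}\Big\langle\sum_i\xi_i,w\Big\rangle
=R\,\E\Big\|\sum_i\xi_i\Big\|
\le R\Big(\sum_i\E\|\xi_i\|^2\Big)^{1/2}.
\]
\Endproof

The two lemmas yield the estimate used in Section~\ref{sec:main}. By Lemma~\ref{lem:increment}, the Jensen gap of almost every example is continuous on $\Theta$, so the suprema below are measurable.

\begin{prop}[Uniform deviation of the Jensen gap]
\label{prop:gap}
Assume (A1)--(A3) and let $\eta\in(0,1)$. With probability at least $1-\eta$ over $S$, the quantity
\[
\Omega(S):=\sup_{w\in\Theta}\Big[\E_{(x,y)\sim D}F(w;x,y)-\frac1n\sum_{i=1}^nF_i(w)\Big]
\]
satisfies
\[
\Omega(S)\le2\sqrt\pi\,\frac{R\sigma}{\sqrt n}\sqrt{\beta^2J_{S,\sigma}+\ell^2H_{S,\sigma}}
+3\sigma^2B\sqrt{\frac{2\ln(1/\eta)}{n}} .
\]
\end{prop}

\noindent\textbf{Proof:}
Fix $S$ and take independent vectors $\xi_i\sim\mathcal N(0,\pi M_i)$, where $M_i:=\sigma^2(\beta^2A_{i,\sigma}G_i+\ell^2B_{i,\sigma})$. A standard normal variable has mean absolute value $\sqrt{2/\pi}$, so $\E|\langle\xi_i,v\rangle|=\sqrt{2v^\top M_iv}$. Since $\sqrt p+\sqrt q\le\sqrt{2(p+q)}$, this is at least the bound of Lemma~\ref{lem:increment}. Moreover, $\E\|\xi_i\|^2=\pi\tr(M_i)$. Lemma~\ref{lem:replace} therefore gives
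\begin{equation}
\label{eq:rad}
\Rad(S):=\frac1n\,\E_\varepsilon\sup_{w\in\Theta}\sum_i\varepsilon_iF_i(w)
\le\sqrt\pi\,\frac{R\sigma}{\sqrt n}\sqrt{\beta^2J_{S,\sigma}+\ell^2H_{S,\sigma}} .
\end{equation}
Now let $F_1',\dots,F_n'$ be the Jensen gaps of an independent copy of $S$. By Jensen's inequality, and because $F_i$ and $F_i'$ can be swapped without changing the joint law,
\[
\E\,\Omega(S)\le\frac1n\,\E\sup_\Theta\sum_i(F_i'-F_i)
=\frac1n\,\E\sup_\Theta\sum_i\varepsilon_i(F_i'-F_i)\le2\,\E\,\Rad(S).
\]
By (A3), replacing one example changes each of $\Omega(S)$ and $\Rad(S)$ by at most $2\sigma^2B/n$. Hence $Z:=\Omega(S)-2\Rad(S)$ has $\E Z\le0$ and satisfies the condition of Lemma~\ref{lem:bd} with $b=6\sigma^2B/n$. It follows that $Z\le3\sigma^2B\sqrt{2\ln(1/\eta)/n}$ with probability at least $1-\eta$. Combining this with (\ref{eq:rad}) gives the claim.
\Endproof

This completes the proof of Theorem~\ref{thm:main}.

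\begin{rem}[Bounded losses]
Proposition~\ref{prop:gap} does not use (A4), and it implies Proposition~7.9 of \citet{lcg2026}. Their Theorems~5.1 and~5.3 on bounded losses depend on comparison theorems only through that proposition, so the simplification carries over to them.
\end{rem}

\section{Specialization to linear predictors}
\label{sec:linear}

Theorem~4.1 of \citet{lcg2026} treats linear predictors with a leading constant $2\sqrt2$. This is smaller than the general constant $2\sqrt\pi$, and they obtain it from a separate Rademacher estimate. The proof above gives $\sqrt{2\pi}<2\sqrt2$ directly.

\begin{coro}[Linear case of Theorem~\ref{thm:main}]
\label{cor:linear}
Let $h_W(x)=Wx$ with $W\in\R^{C\times d}$, put $m:=Cd$, and let $\ell,M>0$. Assume that (A1) holds, that $L(0,y)$ does not depend on $y$, and that $\|x\|\le M$ on $X$. For $\delta\in(0,1]$, with probability at least $1-\delta$ over $S$, every $W$ with $\|W\|_F\le R$ satisfies
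\[
\begin{aligned}
L_D(h_W)\le L_S(h_W)
&+\sqrt{2\pi}\,\frac{\beta R\sigma CM^2}{\sqrt n}
+\frac32\,\beta CM^2\sigma^2\sqrt{\frac{2\ln(2/\delta)}{n}}\\
&+\frac{M\ell\sigma\sqrt{m+1}}{\sqrt n}\left(\frac{\|W\|_F^2}{2\sigma^2}+\ln\frac2\delta+\frac12\right).
\end{aligned}
\]
\end{coro}

\noindent\textbf{Proof:}
The Jacobian $J_i$ is constant, so (A2) holds with $G_i=J_i^\top J_i$, $B_{i,\sigma}=0$ and $A_{i,\sigma}=\tr(G_i)=C\|x_i\|^2$. Thus $J_{S,\sigma}\le C^2M^4$ and $H_{S,\sigma}=0$. The bound of Lemma~\ref{lem:increment} now equals $\sqrt{v^\top M_iv}$. We may therefore halve the covariance of $\xi_i$ in the proof of Proposition~\ref{prop:gap}, which turns $2\sqrt\pi$ into $\sqrt{2\pi}$ there and in Theorem~\ref{thm:main}.

The perturbation of the output $Wx$ is centered and has mean squared norm $\sigma^2C\|x\|^2$. A first-order Taylor expansion of the loss then gives (A3) with $B=\beta CM^2/2$. Finally, take $a_W=M\|W\|_F$, $P=\mathcal N(0,\sigma^2I_m)$ and $\lambda=\sqrt n/(M\ell\sigma\sqrt{m+1})$. Then $\KL(Q\|P)=\|W\|_F^2/(2\sigma^2)$, and the exponential moment in Theorem~\ref{thm:main} equals
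\[
\E_u\exp\Big(\frac{\|u\|^2}{2(m+1)}\Big)=\Big(1+\frac1m\Big)^{m/2}\le e^{1/2}.
\]
\Endproof

\section{Conclusion}

The smoothness-based derandomized PAC-Bayes bound follows from Hoeffding's lemma, one derivative computation and one contraction step. Once the increments of the Jensen gap are kept example by example, the class can be replaced by random linear functions of the parameters. The Jacobian--Hessian term then comes from the variance of a sum of independent vectors, for linear predictors and for smooth networks alike.

\end{document}
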